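# Primal-dual dynamics for nonconvex multi-block problems: exponential convergence and the critical dual gain

Claude

*Autonomous unpublished manuscript*

***Abstract*— We examine the primal-dual gradient flow of the proximal augmented Lagrangian when the smooth term has an $L$-Lipschitz gradient and curvature at least $-\ell$. The regularizers are convex and piecewise linear-quadratic up to a smooth convex term, and they are composed with arbitrary matrices. Suppose that the objective has bounded sublevel sets and satisfies a local error bound. We prove that every trajectory converges exponentially to a KKT point if the dual gain $\alpha$ is large enough and the penalty parameter $\mu$ is small enough. The conditions are explicit, and they are void for convex problems. For polyhedral regularizers, every $\alpha>\ell LH_0^2$ is admissible for small $\mu$, where $H_0$ is a Hoffman-type constant. This threshold is exact whenever the stacked matrix has a nontrivial null space: every smaller gain produces periodic orbits for some smooth term and some translate of the regularizers. With non-explicit thresholds, convergence extends to nonconvex regularizers such as SCAD and MCP.**

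***Index Terms*— Error bounds, gradient flow dynamics, Hoffman constant, Lyapunov functions, nonconvex optimization, proximal augmented Lagrangian.**

## I. Introduction

This paper concerns the multi-block problem

$$\underset{x}{\text{minimize}}\;\; F(x):=f(x)+\sum_{i=1}^r g_i(T_ix) \tag{1}$$

in which $f:\mathbb R^n\to\mathbb R$ is smooth but need not be convex, the regularizers $g_i:\mathbb R^{m_i}\to\mathbb R\cup\{\infty\}$ may be nonsmooth, and $T_i\in\mathbb R^{m_i\times n}$. Indefinite quadratic programs and nonconvex regression with fused lasso penalties are typical examples. In such problems, the stacked matrix $T:=[T_1^T\cdots T_r^T]^T$ rarely has full row rank.

The proximal augmented Lagrangian (PAL) of Dhingra, Khong, and Jovanović [2] leads to primal-dual dynamics that treat the blocks of (1) in parallel. These dynamics are globally exponentially stable for strongly convex $f$, convex $g_i$, and full-row-rank $T$ [2]. Related results for constrained convex programs appear in [3]–[5]. Ozaslan and Jovanović [1, Theorem 5] replaced the rank condition by a local dual error bound. They obtained exponential convergence after a finite time, for strongly convex $f$ and a sufficiently small dual gain. With Patrinos [6], they relaxed strong convexity for a lifted version of the dynamics, but retained convexity and the upper bound on the gain.

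Work on nonconvex problems has focused on other algorithms. A standard analysis of ADMM assumes that $T$ is surjective [7]. Zhang and Luo [8] handle general polyhedral constraints by adding a slowly moving proximal center to the algorithm, and primal and dual regularization is used in [9]. Fixed-penalty methods for smooth equality constraints are studied in [10]. Linear convergence of nonconvex ADMM is established locally in [11] and under a subtransversality condition in [12], and continuous-time models of linearized ADMM are examined in [13]. We are not aware of a published global convergence result for the PAL dynamics with nonconvex $f$, nonsmooth regularizers, and rank-deficient $T$.

We remove convexity of $f$ from the theorem of [1] without modifying the dynamics. Our contributions are as follows.

- Theorem 6 covers convex regularizers that are piecewise linear-quadratic up to a smooth convex term, with arbitrary $T$. It also covers all closed convex regularizers when $T$ has full row rank. For $F$ bounded below, and under explicit conditions on the parameters, the KKT residual vanishes along every trajectory. Convergence is exponential if the primal trajectory has a cluster point at which $F$ satisfies a local error bound. We do not assume that the multipliers are bounded or unique.
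- The dual gain needs a *lower* bound instead of an upper bound. For each polyhedral regularizer and each $T$ with a nontrivial null space, Theorems 6 and 8 determine this bound exactly, in the worst case over smooth terms and translates of the regularizer.
- Theorem 9 allows a nonconvex smooth part in the regularizers, for large gains and small penalty parameters.

Group lasso penalties, which are also listed in [1], are covered here only when $T$ has full row rank. Remark 2 shows that exponential convergence can fail for them otherwise.

Our Lyapunov function builds on the primal-dual gap of [1], [14] and on its proximal version in [8]. We center a linearized proximal model at the current state, as in the forward-backward envelope [15]. We evaluate the gap at an auxiliary multiplier and penalty parameter, and we add the kinetic energy used in [16]. The final step is the usual Łojasiewicz argument; see, e.g., [17].

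Section II recalls the dynamics, Section III presents the results, and Section IV closes the paper. Supporting proofs are in the Appendix.

## II. Problem formulation and background

Let $g(z):=\sum_i g_i(z_i)$ for $z\in\mathbb R^m$ and $G(x):=g(Tx)$, so that $F=f+G$. Until Section III-D, $g$ is proper, closed, and convex. Its Moreau envelope is

$$M_{\mu g}(a):=\min_z\; g(z)+\tfrac1{2\mu}\|z-a\|^2 .$$

The minimizer is $\mathbf{prox}_{\mu g}(a)$, and $\mu\nabla M_{\mu g}(a)=a-\mathbf{prox}_{\mu g}(a)$. For $\mu>0$, the PAL is

$$\mathcal L_\mu(x;y):=f(x)+M_{\mu g}(Tx+\mu y)-\tfrac\mu2\|y\|^2 . \tag{2}$$

As in [1], we study the dynamics with dual gain $\alpha>0$,

$$\dot x=-\nabla_x\mathcal L_\mu(x;y),\qquad \dot y=\alpha\nabla_y\mathcal L_\mu(x;y). \tag{3}$$

The vector field is globally Lipschitz, so solutions exist and are unique for $t\ge0$. The equilibria are the KKT points,

$$\nabla f(\bar x)+T^T\bar y=0,\qquad \bar y\in\partial g(T\bar x). \tag{4}$$

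To each state $(x,y)$ we attach

$$z:=\mathbf{prox}_{\mu g}(Tx+\mu y),\quad w:=Tx-z,\quad u:=y+w/\mu,\quad v:=-\nabla f(x)-T^Tu . \tag{5}$$

Then $u\in\partial g(z)$, the pair $(v,w)$ is the KKT residual, and (3) reads $\dot x=v$, $\dot y=\alpha w$.

We write $\partial F=\nabla f+\partial G$ and call $\bar x$ stationary if $0\in\partial F(\bar x)$. A function is *piecewise linear-quadratic* (PLQ) if its domain is a finite union of polyhedra, on each of which it is a polynomial of degree at most two [18]. Polyhedral functions are PLQ. The pseudoinverse of a matrix $A$ is denoted by $A^\dagger$.

## III. Exponential convergence without convexity

*Assumption 1:* The gradient $\nabla f$ is $L$-Lipschitz and $f+\frac\ell2\|\cdot\|^2$ is convex, where $0\le\ell\le L$ and $L>0$. The objective $F$ is proper and bounded below.

In particular,

$$F(\xi)-F(\xi')\le\langle\zeta,\xi-\xi'\rangle+\tfrac\ell2\|\xi-\xi'\|^2\quad\text{for all }\zeta\in\partial F(\xi). \tag{6}$$

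*Assumption 2:* One of the following holds.

- (a) Each $g_i$ is the sum of a convex PLQ function and a convex function with a Lipschitz gradient. The matrix $T$ is arbitrary.
- (b) The matrix $T$ has full row rank.

### A. Error bound conditions

In case (a), the hyperplanes that describe the pieces of $g$ partition $\operatorname{dom}g$ into finitely many *cells*. Each cell $C$ is the relative interior of a polyhedron. On $\operatorname{cl}C$, the function $g$ agrees with a function $\varphi_C$ that is convex on $\operatorname{aff}C$ and has an $L_g$-Lipschitz gradient there. For polyhedral $g$, we take as cells the maximal sets on which $\partial g$ is constant and nonempty, and $L_g=0$.

Let $S_C$ be the subspace parallel to $C$, and let $\Pi_C$ be the orthogonal projector onto $S_C^\perp$. Define

$$H_0:=\max_C\|(\Pi_CT)^\dagger\|,\qquad \Lambda:=\tfrac12L_g(1+\|T\|H_0)^2 . \tag{7}$$

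For the $\ell_1$ norm, for example, $\Lambda=0$ and $H_0=\max_J\|T_J^\dagger\|$, where $T_J$ ranges over the row submatrices of $T$. In case (b), set $H_0:=\|T^\dagger\|$ and $\Lambda:=0$.

*Lemma 1 (Perturbed Constraint):* Let Assumption 2 hold and let $G$ be proper.

1) If $s>0$, $a\in\mathbb R^n$, and $g(T\cdot-w)$ is proper, then

$$\|\mathbf{prox}_{sg(T\cdot-w)}(a)-\mathbf{prox}_{sG}(a)\|^2\le(H_0^2+\Lambda s)\|w\|^2 . \tag{8}$$

2) There are $\delta_0,C_0>0$ with the following property. If $z=Tx-w$, $u\in\partial g(z)$, and $\|w\|\le\delta_0$, then some $\hat x$ satisfies

$$\|\hat x-x\|\le C_0\|w\|,\qquad g(T\hat x)-g(z)-\langle u,T\hat x-z\rangle\le C_0\|w\|^2 . \tag{9}$$

*Proof:* See Appendix A. ■

Part 1 is a variant of the global dual error bound of [8], and we borrow the decomposition of a segment used there. The important point is that the constant in (8) depends on neither $f$ nor $\mu$.

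We say that $F$ satisfies the *local error bound with exponent* $\theta\in[1/2,1)$ at a stationary point $\bar x$ if there are $\gamma,\delta_1>0$ such that

$$(F(\xi)-F(\bar x))^\theta\le\gamma\,\mathbf{dist}(0,\partial F(\xi)) \tag{10}$$

whenever $\|\xi-\bar x\|\le\delta_1$ and $0<F(\xi)-F(\bar x)\le\delta_1$. When no exponent is mentioned, we mean $\theta=1/2$.

Condition (10) is the Kurdyka–Łojasiewicz inequality, and it involves only the primal objective. It holds with some exponent for semialgebraic $F$. It holds with $\theta=1/2$ under the Luo–Tseng error bound together with separation of stationary values [19]. The next lemma collects essentially known cases; cf. [19], [20].

*Lemma 2:* Under Assumption 1, (10) holds with $\theta=1/2$ at every stationary point if $F$ is strongly convex or PLQ. Without either property, the same conclusion holds for $F-\langle c,\cdot\rangle$ for almost every $c\in\mathbb R^n$.

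*Proof:* See Appendix B. ■

### B. Lyapunov-based analysis

*Assumption 3:* For some $\varepsilon\in(0,1)$ and some $H>0$ with $H\ge H_0+8\Lambda/(\varepsilon\sqrt\alpha)$, one of the following holds:

$$\ell LH^2\le\alpha/64\quad\text{and}\quad \ell\mu H^2\le1/64, \tag{11a}$$

$$\ell LH^2\le(1-\varepsilon)\alpha\quad\text{and}\quad \ell\mu H^2\le(\varepsilon/17)^{10}. \tag{11b}$$

For convex $f$ we can take $\ell=0$, and then all $\alpha,\mu>0$ are admissible. In general, all large $\alpha$ and small $\mu$ are admissible. Condition (11a) has moderate constants, while (11b) reaches the critical gain.

We first normalize the problem. Let $\omega:=\sqrt\alpha/H$, and replace $(t,T,f,g,y)$ by

$$\big(\omega t,\;HT,\;f/\omega,\;g(\cdot/H)/\omega,\;y/(\omega H)\big).$$

The dynamics keep the form (3), with $(\alpha,\mu,\ell,L)$ replaced by $(1,\omega H^2\mu,\ell/\omega,L/\omega)$ and $w$ replaced by $Hw$. Since $H_0^2+8\Lambda/(\varepsilon\omega)\le H^2$, inequality (8) gives, in the new variables,

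$$\|\mathbf{prox}_{sg(T\cdot-w)}(a)-\mathbf{prox}_{sG}(a)\|\le\|w\|,\qquad 0<s\le8/\varepsilon . \tag{12}$$

We may therefore carry out the analysis with $\alpha=H=1$. If $\ell=0$, we replace it by a small positive number. We then increase $L$ until the first inequality in (11a) or (11b) is an equality. These changes preserve the assumptions, and now $0<\ell<1$ and $\ell\le L<1/\ell$.

Fix $0<\nu\le\mu$ and introduce the auxiliary multiplier $\eta:=u-w/\nu$. Since $Tx+\nu\eta=z+\nu u$ and $u\in\partial g(z)$, we have

$$\nabla_x\mathcal L_\nu(x;\eta)=-v,\qquad \nabla_\eta\mathcal L_\nu(x;\eta)=w .$$

For $s>0$, let $m_s(\xi):=f(x)+\langle\nabla f(x),\xi-x\rangle+\frac1{2s}\|\xi-x\|^2$. The primal value, dual value, and gap of this convex model are

$$p_s:=\min_\xi\, m_s(\xi)+G(\xi),\qquad d_s:=\min_\xi\, m_s(\xi)+M_{\nu g}(T\xi+\nu\eta)-\tfrac\nu2\|\eta\|^2,\qquad \Gamma_s:=p_s-d_s . \tag{13}$$

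Denote the minimizers in $p_s$ and $d_s$ by $\xi_s^\star$ and $\xi_s$, respectively, and put

$$z_s:=\mathbf{prox}_{\nu g}(T\xi_s+\nu\eta),\qquad w_s:=T\xi_s-z_s,\qquad u_s:=\eta+w_s/\nu\in\partial g(z_s).$$

Our Lyapunov function is

$$V:=\mathcal L_\nu(x;\eta)+2\Gamma_\lambda+\kappa K,\qquad K:=\tfrac12\big(\|v\|^2+\|w\|^2\big). \tag{14}$$

Its parameters, together with a constant $\chi$ used in the proofs, are chosen under (11a) as

$$\lambda=3,\quad \nu=\min(\mu,\tfrac13),\quad \chi=\tfrac35,\quad \kappa=\tfrac1{5\ell}. \tag{15a}$$

Under (11b), we set $\delta:=\varepsilon/8$ and choose

$$\lambda=\tfrac1\delta,\quad \nu=\min(\mu,\tfrac{\delta^4}{48}),\quad \chi=1-2\delta,\quad \kappa=\tfrac{L-\ell}{\chi}+\tfrac\delta\ell . \tag{15b}$$

In both cases, let $\sigma:=\sqrt{\nu\lambda}/2$. Lemmas 3–5 refer to this normalized setting under Assumptions 1–3.

*Lemma 3 (Model Problem):* For $0<s\le\lambda$,

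$$\|\xi_s-x\|\le s\|v\|,\qquad \|w_s-w\|\le\sigma\|v\|,\qquad \|\xi_s-\xi_s^\star\|\le\|w_s\|, \tag{16}$$

$$0\le\mathcal L_\nu(x;\eta)-d_s\le\tfrac s2\|v\|^2, \tag{17}$$

$$\Gamma_s=\frac{\|w_s\|^2}{2\nu}+\min_\xi\Big\{\frac{\|\xi-\xi_s\|^2}{2s}+g(T\xi)-g(z_s)-\langle u_s,T\xi-z_s\rangle\Big\}\ge\frac{\|w_s\|^2}{2\nu}. \tag{18}$$

*Proof:* See Appendix C. ■

*Lemma 4 (Strict Decrease):* Along every solution of (3), $V$ and $K$ are locally Lipschitz in time. There is $c_0>0$ such that $\dot V\le-c_0K$ and $\dot K\le2K$ almost everywhere.

*Proof:* See Appendix D. ■

*Lemma 5 (Comparison with the Objective):* Let $s_0:=\min(\lambda,1/L)$ and $x^\circ:=\xi^\star_{s_0}$. There are $c_1,\bar K>0$ such that, at every state,

$$F(x^\circ)\le V,\qquad \|x^\circ-x\|+\mathbf{dist}(0,\partial F(x^\circ))\le c_1\sqrt K .$$

Moreover, $V\le F(x^\circ)+c_1K$ whenever $K\le\bar K$.

*Proof:* See Appendix E. ■

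We can now state the main result.

*Theorem 6:* Let Assumptions 1–3 hold, and let $(x(t),y(t))$ be any solution of (3).

1) The residual $(v,w)$ is square integrable and tends to zero. Every cluster point of $x(t)$ is stationary. If $F$ has bounded sublevel sets, then $x(t)$ is bounded.

2) Suppose that $x(t)$ has a cluster point $\bar x$ at which (10) holds. Then the trajectory has finite length and converges to a KKT point $(\bar x,\bar y)$. If $\theta=1/2$, there are $t_1,\rho,M>0$, which may depend on the trajectory, such that

$$\dot V\le-\rho\,(V-F(\bar x))\quad\text{for almost all }t\ge t_1,$$

$$\|(x(t),y(t))-(\bar x,\bar y)\|\le M\mathrm e^{-\rho t/2}\quad\text{for all }t\ge0 .$$

If $\theta>1/2$, this distance is $O(t^{-(1-\theta)/(2\theta-1)})$.

*Proof:* Normalization affects only the constants, so we use the normalized variables.

1) By Lemmas 4 and 5, $V$ is nonincreasing and bounded below by $\inf F$. Hence $c_0\int_0^\infty K\,\mathrm dt\le V(0)-\inf F$. Since $\dot K\le2K$,

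$$K(t)\le \mathrm e^2\int_{t-1}^tK(\tau)\,\mathrm d\tau\to0 .$$

We also have $F(x^\circ)\le V(0)$ and $\|x^\circ-x\|\to0$, which proves the boundedness claim.

Let $x(t_k)\to\bar x$ with $t_k\to\infty$. Then $x^\circ(t_k)\to\bar x$ and $\mathbf{dist}(0,\partial F(x^\circ(t_k)))\to0$. The graph of $\partial F$ is closed, so $\bar x$ is stationary. Lower semicontinuity and (6) give $F(x^\circ(t_k))\to F(\bar x)$. By Lemma 5, $U:=V-F(\bar x)$ therefore decreases to zero.

2) If $U$ vanishes at a finite time, then $K=0$ from that time on and the claims are immediate. Suppose that $U>0$ at all times. For all large $t$, we have $K\le\min(1,\bar K)$, $\|x^\circ-x\|\le\delta_1/2$, and $F(x^\circ)-F(\bar x)\le U\le\delta_1$. If in addition $\|x(t)-\bar x\|\le\delta_1/2$, then Lemma 5 and (10) yield

$$U\le(\gamma c_1\sqrt K)^{1/\theta}+c_1K\le(c_2\sqrt K)^{1/\theta}$$

for a constant $c_2$. At almost all such times, Lemma 4 gives

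$$\dot U\le-\frac{c_0}{c_2^2}U^{2\theta},\qquad \|(\dot x,\dot y)\|=\sqrt{2K}\le-c_3\frac{\mathrm d}{\mathrm dt}U^{1-\theta}, \tag{19}$$

where $c_3:=\sqrt2c_2/((1-\theta)c_0)$.

Choose a large $t_1$ with $\|x(t_1)-\bar x\|+c_3U(t_1)^{1-\theta}<\delta_1/2$. By the second inequality in (19), $x(t)$ cannot reach distance $\delta_1/2$ from $\bar x$ after $t_1$. Thus (19) holds for almost all $t\ge t_1$. The trajectory has finite length, and its distance from its limit is at most $c_3U(t)^{1-\theta}$. The limit is an equilibrium because $K\to0$. Integrating the first inequality in (19) gives both rates. ■

Combining Theorem 6 with Lemma 2 gives the following result.

*Corollary 7:* Let Assumptions 1–3 hold. Every solution of (3) converges exponentially to a KKT point in each of these cases:

1) $f$ is strongly convex;
2) $f$ and $g$ are PLQ, and $F$ has bounded sublevel sets;
3) $f$ is replaced by $f-\langle c,\cdot\rangle$, for almost every $c$ such that $F-\langle c,\cdot\rangle$ has bounded sublevel sets.

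*Remark 1:* Case 1 is the strongly convex setting of [1], without the restriction $\alpha<m_f^2/(4\|T\|^2)$, where $m_f$ is the modulus of strong convexity. Case 2 includes every indefinite quadratic program over a nonempty polytope, however degenerate its constraints are. For nonconvex $f$, the limit need not be a minimizer.

*Remark 2:* Assumption 2 cannot simply be dropped. Let $f(x)=(x-1)^2/2$ and $T=[1\;\,0]^T$, and let $g$ be the Euclidean norm on $\mathbb R^2$. The only KKT point is $\bar x=0$, $\bar y=(1,0)$, and

$$\dot y_2=-\alpha\mu\Big(1-\frac1{\max(1,\|y+Tx/\mu\|)}\Big)y_2 .$$

Along a convergent trajectory, the factor in parentheses tends to zero. If $y_2(0)\ne0$, then $t^{-1}\log|y_2(t)|\to0$, so convergence is not exponential. The group lasso case of [1] thus needs an additional hypothesis.

### C. The critical dual gain

For polyhedral $g$ we have $\Lambda=0$, so (11b) admits every $\alpha>\ell LH_0^2$ once $\mu$ is small. The constant $H_0$ does not change when $g$ is translated. The next theorem shows that it is the right constant for each pair $(g,T)$ in which $T$ has a nontrivial null space.

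*Theorem 8:* Let $g$ be polyhedral, let $H_0>0$ be given by (7), and let $0<\ell\le L$. Suppose that either

1) $\alpha<\ell LH_0^2$ and $T$ has a nontrivial null space, or
2) $\ell\mu H_0^2\ge1$.

Then there are a translate of $g$ and a PLQ function $f$ such that Assumption 1 holds, $F$ has bounded sublevel sets, and (3) has a nonconstant periodic solution.

*Proof:* See Appendix F. ■

These examples satisfy (10) with $\theta=1/2$ by Lemma 2. Hence no choice of $\mu$ compensates for a gain below $\ell LH_0^2$, and the bound on $\mu$ in (11a) is optimal up to its numerical factor. The null space condition holds for incidence and difference matrices. It can always be arranged, without changing $H_0$, by appending one unregularized variable.

### D. Nonconvex regularizers

Now let $g=g^0+h$, where $g^0$ is proper, closed, and convex, and $h$ has a Lipschitz gradient but need not be convex. Then $\partial g=\partial g^0+\nabla h$, and $\mathbf{prox}_{\mu g}$ is single-valued and Lipschitz for small $\mu$. Since $F=(f+h\circ T)+g^0\circ T$, the definition of $\partial F$ and Lemma 2 still apply.

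*Theorem 9:* Let Assumption 1 hold, and let $(g^0,T)$ satisfy Assumption 2. There are $\alpha_0,\mu_0>0$, independent of the initial condition, such that both parts of Theorem 6 hold for all $\alpha\ge\alpha_0$ and $0<\mu\le\mu_0$, with $V$ as defined in Appendix G.

*Proof:* See Appendix G. ■

The SCAD and MCP penalties are PLQ, and each is a multiple of the $\ell_1$ norm plus a function with a Lipschitz gradient. For quadratic $f$ and arbitrary $T_i$, Theorem 9 thus gives exponential convergence whenever $F$ has bounded sublevel sets.

## IV. Concluding remarks

For the regularizers in Assumption 2, exponential convergence of the PAL dynamics under a local error bound does not require a convex smooth term. Negative curvature is compensated by fast dual dynamics and a strong penalty. For polyhedral regularizers and $T$ with a nontrivial null space, the worst-case critical gain is exactly $\ell LH_0^2$. We have not optimized the bound on $\mu$ in (11b), and the full boundary of the convergence region in the $(\alpha,\mu)$-plane remains open.

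## Appendix

### A. Proof of Lemma 1

*Case (b).* Let $b:=T^\dagger w$, so that $g(T\xi-w)=G(\xi-b)$. The difference in (8) equals

$$(I-\mathbf{prox}_{sG})(a)-(I-\mathbf{prox}_{sG})(a-b).$$

Its norm is at most $\|b\|$, because $I-\mathbf{prox}_{sG}$ is nonexpansive. For (9), take $\hat x=x-b$.

*Case (a), part 1.* For $\tau\in[0,1]$, the function $g(T\cdot-\tau w)$ is proper by convexity. Let $\xi(\tau):=\mathbf{prox}_{sg(T\cdot-\tau w)}(a)$ and $z(\tau):=T\xi(\tau)-\tau w$.

The optimal value of this proximal problem is finite and convex in $\tau$. It is therefore bounded above and upper semicontinuous on $[0,1]$. Since $g$ has an affine minorant, $\xi(\cdot)$ is bounded. If $\tau_k\to\tau$, lower semicontinuity of $g$ shows that every cluster point of $\xi(\tau_k)$ is optimal for $\tau$. By uniqueness, $\xi(\cdot)$ is continuous.

Suppose that $z(\tau)$ and $z(\tau')$ lie in the same cell $C$. Put

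$$\tilde\xi:=\xi(\tau)-\xi(\tau'),\qquad \tilde w:=(\tau-\tau')w,\qquad \hat\xi:=(\Pi_CT)^\dagger\Pi_C\tilde w .$$

Because $\Pi_CT\tilde\xi=\Pi_C\tilde w$, we have $T(\tilde\xi-\hat\xi)\in S_C$ and $\|\hat\xi\|\le H_0\|\tilde w\|$. The cell is relatively open, so each of the two proximal objectives has zero derivative along $\tilde\xi-\hat\xi$ at its minimizer.

Let $e:=\nabla\varphi_C(z(\tau))-\nabla\varphi_C(z(\tau'))\in S_C$. Subtracting the two identities and using cocoercivity, $\|e\|^2\le L_g\langle e,T\tilde\xi-\tilde w\rangle$, we get

$$\tfrac1s\langle\tilde\xi,\tilde\xi-\hat\xi\rangle=-\langle e,T\tilde\xi-\tilde w\rangle+\langle e,T\hat\xi-\tilde w\rangle\le\tfrac{L_g}4\|T\hat\xi-\tilde w\|^2 .$$

Since $2\langle\tilde\xi,\tilde\xi-\hat\xi\rangle\ge\|\tilde\xi\|^2-\|\hat\xi\|^2$, it follows that $\|\tilde\xi\|^2\le(H_0^2+\Lambda s)\|\tilde w\|^2$.

By continuity, $[0,1]$ is covered by finitely many closed sets on each of which $\xi(\cdot)$ is Lipschitz with constant $(H_0^2+\Lambda s)^{1/2}\|w\|$. Starting from $0$, choose a set that contains the current point and a point to its right, and move to the largest element of that set. We reach $1$ after finitely many moves, and the triangle inequality gives (8).

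*Case (a), part 2.* Disjoint polyhedra have positive distance. We can thus choose $\delta_0>0$ such that the closure of every cell within distance $\delta_0$ of the range of $T$ meets that range. This applies to the cell $C$ that contains $z$.

Hoffman's bound [21] provides $\hat x$ with $T\hat x\in\operatorname{cl}C$ and

$$\|\hat x-x\|\le c\,\mathbf{dist}(Tx,\operatorname{cl}C)\le c\|w\|,$$

where $c$ depends only on $T$ and the cells. The projection of $u$ onto $S_C$ is $\nabla\varphi_C(z)$. Hence the second expression in (9) is at most $\frac{L_g}2\|T\hat x-z\|^2\le\frac{L_g}2(1+c\|T\|)^2\|w\|^2$.

### B. Proof of Lemma 2

Inequality (10) is trivial for subgradients bounded away from zero. By (6), it suffices to show the following: for $\xi$ near $\bar x$ and small $\zeta\in\partial F(\xi)$, there is $\xi'$ with $F(\xi')=F(\bar x)$ and $\|\xi-\xi'\|=O(\|\zeta\|)$. For strongly convex $F$, take $\xi'=\bar x$.

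If $F$ is PLQ, then $F+\frac\ell2\|\cdot\|^2$ is convex and PLQ, so the graph of $\partial F$ is a finite union of polyhedra [18, Proposition 12.30]. For such maps, Robinson's theorem [22] gives $\mathbf{dist}(\xi,(\partial F)^{-1}(0))=O(\|\zeta\|)$ for small $\zeta\in\partial F(\xi)$. The stationary set is itself a finite union of polyhedra. By (6), the increments of $F$ on each of them are at most quadratic, so $F$ is constant on each. Only the polyhedra containing $\bar x$ meet a small neighborhood of $\bar x$. We can therefore take for $\xi'$ a stationary point nearest to $\xi$.

For the last claim, consider the Lipschitz map

$$N(a):=\nabla f(\mathbf{prox}_G(a))+a-\mathbf{prox}_G(a)$$

on $\mathbb R^n$. By Rademacher's theorem and the area formula, for almost every $c$ it has an invertible derivative at every point of $N^{-1}(c)$. Fix such a $c$, and let $c\in\partial F(\bar x)$ and $\zeta\in\partial F(\xi)$.

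The point $a:=\xi+\zeta-\nabla f(\xi)$ satisfies $\mathbf{prox}_G(a)=\xi$ and $N(a)=\zeta$. Define $\bar a$ in the same way from $(\bar x,c)$. For $(\xi,\zeta)$ near $(\bar x,c)$, we obtain $\|\xi-\bar x\|\le\|a-\bar a\|=O(\|\zeta-c\|)$. Thus $\xi'=\bar x$ works for $F-\langle c,\cdot\rangle$.

### C. Proof of Lemma 3

Let $a:=x-s\nabla f(x)$. Optimality in (13) gives $\xi_s^\star=\mathbf{prox}_{sG}(a)$ and $\xi_s=a-sT^Tu_s$. Since $u_s\in\partial g(T\xi_s-w_s)$, we have $\xi_s=\mathbf{prox}_{sg(T\cdot-w_s)}(a)$. The third bound in (16) now follows from (12).

Put $e:=T^T(u_s-u)$. Then $\xi_s-x=s(v-e)$ and $u_s-u=(w_s-w)/\nu$. Monotonicity of $\partial g$ gives

$$0\le\langle u_s-u,z_s-z\rangle=s\langle e,v-e\rangle-\tfrac1\nu\|w_s-w\|^2 .$$

Hence $\langle e,v-e\rangle\ge0$, which implies $\|v-e\|\le\|v\|$. Together with $\langle e,v-e\rangle\le\|v\|^2/4$, this proves the first two bounds in (16).

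The function minimized in $d_s$ is $(1/s)$-strongly convex. At $\xi=x$ it has value $\mathcal L_\nu(x;\eta)$ and gradient $-v$. This proves (17). Finally,

$$d_s=m_s(\xi_s)+g(z_s)+\langle u_s,w_s\rangle-\tfrac1{2\nu}\|w_s\|^2,$$

$$m_s(\xi)=m_s(\xi_s)-\langle u_s,T\xi-T\xi_s\rangle+\tfrac1{2s}\|\xi-\xi_s\|^2 .$$

Substituting these into $p_s-d_s$ gives the identity in (18). The inequality follows from $u_s\in\partial g(z_s)$.

### D. Proof of Lemma 4

All variables in (5) are locally Lipschitz in time, and the identities below hold almost everywhere. Let $q:=\frac{\mathrm d}{\mathrm dt}\nabla f(x)$. Monotonicity and cocoercivity of $\nabla f+\ell I$ give

$$\langle v,q\rangle\ge-\ell\|v\|^2,\qquad \|q\|^2\le(L-\ell)\langle v,q\rangle+\ell L\|v\|^2 . \tag{20}$$

From $\dot v=-q-T^T\dot u$, $Tv=\dot z+\dot w$, and $\dot u=w+\dot w/\mu$, we obtain

$$\dot K=-\langle v,q\rangle-\langle\dot u,\dot z\rangle-\tfrac1\mu\|\dot w\|^2 . \tag{21}$$

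Monotonicity of $\partial g$ gives $\langle\dot u,\dot z\rangle\ge0$. Hence $\dot K\le2\ell K\le2K$.

Completing the square in $m_\lambda$ shows that $\Gamma_\lambda$ depends only on $a=x-\lambda\nabla f(x)$ and $\eta$. By Danskin's theorem it is continuously differentiable in these variables, with

$$\nabla_a\Gamma_\lambda=(\xi_\lambda-\xi^\star_\lambda)/\lambda,\qquad \nabla_\eta\Gamma_\lambda=-w_\lambda .$$

In particular, $V$ is locally Lipschitz in time. We have $\dot\eta=w-b\dot w$, where $b:=1/\nu-1/\mu\ge0$. By (16) and (21),

$$\dot V\le-\|v\|^2+\langle w-2w_\lambda,w-b\dot w\rangle+2\|w_\lambda\|\,\|v/\lambda-q\|-\kappa\langle v,q\rangle-\tfrac\kappa\mu\|\dot w\|^2 . \tag{22}$$

Let $\Delta:=w-w_\lambda$ and $\beta:=\mu b^2/(2\kappa)$. Then $w-2w_\lambda=\Delta-w_\lambda$ and $w=\Delta+w_\lambda$. Maximizing over $\dot w$ gives

$$\langle w-2w_\lambda,w-b\dot w\rangle-\tfrac\kappa\mu\|\dot w\|^2\le(1+\beta)\|\Delta\|^2-(1-\beta)\|w_\lambda\|^2 . \tag{23}$$

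Next, $2\|w_\lambda\|\|v/\lambda-q\|\le\chi\|w_\lambda\|^2+\|v/\lambda-q\|^2/\chi$. Both choices in (15) satisfy $\chi\kappa\ge L-\ell$, so (20) yields

$$\begin{aligned}\|v/\lambda-q\|^2-\chi\kappa\langle v,q\rangle&\le(\lambda^{-2}+\ell L)\|v\|^2-(\chi\kappa-L+\ell+2/\lambda)\langle v,q\rangle\\&\le\big((\ell+1/\lambda)^2+\chi\kappa\ell\big)\|v\|^2 .\end{aligned}$$

Since $\|\Delta\|\le\sigma\|v\|$, we conclude that $\dot V\le-c_v\|v\|^2-c_w\|w_\lambda\|^2$, where

$$c_v:=1-(1+\beta)\sigma^2-\frac{(\ell+1/\lambda)^2}\chi-\kappa\ell,\qquad c_w:=1-\beta-\chi . \tag{24}$$

*Choice (15a).* Here $\ell\le1/8$, $\sigma^2\le1/4$, $b\le3$, and $\beta\le45\ell\mu/2\le45/128$. Hence $c_v>0.11$ and $c_w>0.04$.

*Choice (15b).* Here $\ell L=1-8\delta$, $\sigma^2\le\delta^3/192$, and $b\le48/\delta^4$. Since $(17/8)^{10}>1152$, we get $\beta\le1152\,\ell\mu/\delta^9\le\delta$. Thus $c_w\ge\delta$. Moreover,

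$$\frac{(\ell+\delta)^2}\chi+\kappa\ell=\frac{\ell L+2\ell\delta+\delta^2}{1-2\delta}+\delta\le\frac{1-5\delta}{1-2\delta}+\delta\le1-2\delta ,$$

so $c_v\ge\delta$.

In both cases, $\|w\|\le\|w_\lambda\|+\sigma\|v\|$ gives $\dot V\le-c_0K$.

### E. Proof of Lemma 5

Let $W:=\|w\|+\sigma\|v\|$, so that $W^2\le2(1+\sigma^2)K$. By (16), $\|w_s\|\le W$ for $s\le\lambda$, and $\|x^\circ-x\|\le s_0\|v\|+W$. In addition,

$$\nabla f(x^\circ)-\nabla f(x)-(x^\circ-x)/s_0\in\partial F(x^\circ).$$

These facts prove the bound by $c_1\sqrt K$.

*Upper bound on $V$.* Write $V=p_\lambda+(\mathcal L_\nu-d_\lambda)+\Gamma_\lambda+\kappa K$. By Assumption 1,

$$p_\lambda\le p_{s_0}\le F(x^\circ)+\tfrac12(\ell+1/s_0)\|x^\circ-x\|^2 .$$

The second term of $V$ is at most $\lambda K$ by (17). For small $K$ we have $\|w_\lambda\|\le\delta_0$. Apply Lemma 1, part 2, to $(\xi_\lambda,w_\lambda,u_\lambda)$ and insert the resulting point into (18). This gives $\Gamma_\lambda=O(\|w_\lambda\|^2)=O(K)$, with a constant independent of the state.

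*Lower bound on $V$.* Both $p_s$ and $d_s$ are Moreau envelopes, with parameter $s$, of convex functions that do not depend on $s$. Differentiating them in $s$ and using (16) gives

$$\frac{\partial\Gamma_s}{\partial s}=\frac{\|\xi_s-x\|^2-\|\xi_s^\star-x\|^2}{2s^2}\ge-\frac{W\|v\|}s-\frac{W^2}{2s^2}.$$

Integration over $[s_0,\lambda]$ yields $\Gamma_\lambda\ge\Gamma_{s_0}-E$, where

$$E:=W\|v\|\log^+(\lambda L)+\tfrac L2W^2,\qquad \log^+:=\max(0,\log).$$

By (17) and the descent lemma, $\mathcal L_\nu+\Gamma_{s_0}\ge p_{s_0}\ge F(x^\circ)$. Applying (18) to the second copy of $\Gamma_\lambda$ in (14), we obtain

$$V\ge F(x^\circ)+\tfrac1{2\nu}\|w_\lambda\|^2+\kappa K-E . \tag{25}$$

For (15a), we have $W^2\le\frac52K$, $W\|v\|\le\sqrt5K$, and $\log^+(3L)\le3L$. Thus $E\le8LK$, while $\kappa=64L/5$.

For (15b), we have $\log^+(\lambda L)\le\sqrt{\lambda L}\le(\delta\ell)^{-1/2}$ and $(1+\sigma^2)\chi\le1$. Young's inequality and the splitting $L=(L-\ell)+\ell$ give

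$$W\|v\|\log^+(\lambda L)\le\frac{\delta K}{4\ell}+\frac{2W^2}{\delta^2},\qquad \frac L2W^2\le\frac{L-\ell}\chi K+\frac{W^2}{\delta^2}.$$

Also $W\le\|w_\lambda\|+2\sigma\|v\|$, so

$$\frac{3W^2}{\delta^2}\le\frac{6\|w_\lambda\|^2+48\sigma^2K}{\delta^2}\le\frac{\|w_\lambda\|^2}{2\nu}+\frac{\delta K}{4\ell}.$$

Hence $E\le\kappa K+\|w_\lambda\|^2/(2\nu)$. In both cases, (25) gives $V\ge F(x^\circ)$.

### F. Proof of Theorem 8

We use the original variables. Let $C$ attain the maximum in (7), and translate $g$ so that $0\in C$. Write $\Pi:=\Pi_C$ and $A:=\Pi T$.

The set $\partial g(z)$ is the same for all $z\in C$, and by polyhedral duality its affine hull is parallel to $S_C^\perp$. Choose $\bar y$ in its relative interior. For small $e$, we have $(I-\Pi)e\in C$ and $\bar y+\Pi e/\mu\in\partial g(0)$. Therefore

$$\mathbf{prox}_{\mu g}(\mu\bar y+e)=(I-\Pi)e .$$

Given a symmetric matrix $Q$ with spectrum in $[-\ell,L]$, let $f(x)=\frac12x^TQx-\langle T^T\bar y,x\rangle$ near the origin. In an orthonormal eigenbasis of $Q$, continue each scalar quadratic outside $[-1,1]$ as a $C^1$ function with second derivative $L$. Then $f$ is PLQ, Assumption 1 holds, and $F$ has bounded sublevel sets.

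Put $\tilde y:=y-\bar y$. Near $(0,\bar y)$, and for $\tilde y=\Pi\tilde y$, the dynamics are

$$\dot x=-(Q+A^TA/\mu)x-A^T\tilde y,\qquad \dot{\tilde y}=\alpha Ax . \tag{26}$$

It suffices to find a nonconstant periodic solution of (26) with $\tilde y$ in the range of $A$, because its small multiples solve (3).

Let $e_2$ be a unit right singular vector of $A$ with singular value $1/H_0$, and take $\tilde y$ parallel to $Ae_2$. Put $\alpha':=\alpha/H_0^2$ and $\mu':=\mu H_0^2$.

In case 2, choose $Q=-e_2e_2^T/\mu'$. For $x=x_2e_2$, system (26) reduces to $\ddot x_2+\alpha'x_2=0$.

In case 1, let $e_1$ be a unit null vector of $T$; it is orthogonal to $e_2$. Let $Q$ vanish on $\{e_1,e_2\}^\perp$ and have the matrix

$$\begin{bmatrix}a&b\\b&L-\ell\end{bmatrix},\qquad b^2=ak+\frac{\alpha'k}{a+k},\qquad k:=L-\ell+\frac1{\mu'},$$

in the basis $(e_1,e_2)$, where $a>0$. As $a\to0$, its eigenvalues tend to the roots of $s^2-(L-\ell)s-\alpha'$. These roots lie in $(-\ell,L)$ because $\alpha'<\ell L$. Thus $Q$ is admissible for small $a$.

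On the resulting three-dimensional invariant subspace, (26) has characteristic polynomial

$$(s+a)(s^2+ks+\alpha')-b^2s=(s+a+k)\Big(s^2+\frac{a\alpha'}{a+k}\Big).$$

It has nonzero imaginary roots, which give the periodic solution.

### G. Proof of Theorem 9

Take $\alpha\ge1$, $\varepsilon=1/2$, and $H:=1+H_0+16\Lambda$, with the constants of $(g^0,T)$. Rescale as in Section III-B, without enlarging $\ell$ or $L$. In the rescaled variables, let $L_h$ be the Lipschitz constant of $\nabla h$, and set

$$\ell_*:=\min\Big(\frac18,\frac1{64\mu}\Big),\qquad L_*:=\frac1{64\ell_*},\qquad \epsilon_h:=\frac{L+(1+\|T\|^2)L_h}{\ell_*}.$$

In terms of the original parameters, $\epsilon_h=O(\max(\alpha^{-1/2},\mu))$. It therefore suffices to treat $\epsilon_h$ below a small absolute constant.

For $\epsilon_h\le1$, we have $\mu L_h\le1/64$, and both $f$ and $f^0:=f+h\circ T$ have $\ell_*$-Lipschitz gradients. Define

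$$u^0:=u-\nabla h(z)\in\partial g^0(z),\qquad v^0:=-\nabla f^0(x)-T^Tu^0 .$$

Then $\|v^0-v\|\le\epsilon_h\|w\|$. The quantities $(z,w,u^0,v^0)$ are those that (5) attaches to the state $(x,y-\nabla h(z))$ of the problem $(f^0,g^0)$.

Define $V$ by (14) and (15a), with $(\ell_*,L_*)$ in place of $(\ell,L)$. Build $\mathcal L_\nu$ and $\Gamma_\lambda$ from $(f^0,g^0)$ and $\eta:=u^0-w/\nu$, but keep $K=(\|v\|^2+\|w\|^2)/2$.

Lemma 3 and the estimates of Appendix E hold with $v^0$ in place of $v$. Since $\|v^0\|^2+\|w\|^2=2(1+O(\epsilon_h))K$, the error term in (25) satisfies $E\le8L_*(1+O(\epsilon_h))K\le\kappa K$. Thus Lemma 5 remains valid.

Identity (21) is unchanged. Now

$$-\langle\dot u,\dot z\rangle\le L_h\|Tv-\dot w\|^2\le\epsilon_h\ell_*(\|v\|^2+\|\dot w\|^2),$$

and so

$$\dot K\le\ell_*\|v\|^2+\epsilon_h\ell_*(\|v\|^2+\|\dot w\|^2)-\tfrac1\mu\|\dot w\|^2\le2K .$$

Furthermore, $\nabla_x\mathcal L_\nu=-v^0$ and $\dot\eta=w-b\dot w-\frac{\mathrm d}{\mathrm dt}\nabla h(z)$. The last term has norm at most $\epsilon_h(\|v\|+\|\dot w\|)$. In place of (22), we therefore obtain

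$$\begin{aligned}\dot V\le{}&-(1-\kappa\ell_*)\|v\|^2+\langle w-2w_\lambda,w-b\dot w\rangle+2(\ell_*+1/\lambda)\|w_\lambda\|\|v\|\\&-\tfrac\kappa\mu\|\dot w\|^2+O(\epsilon_h)(K+\|\dot w\|^2),\end{aligned}$$

with an absolute constant in the last term.

Apply (23) using only nine tenths of $\frac\kappa\mu\|\dot w\|^2$. This raises the bound on $\beta$ to $25/64$, for which (24) still gives $c_v>0.1$ and $c_w>0.009$. We also have $\|\Delta\|^2\le\sigma^2\|v\|^2+O(\epsilon_h)K$ and $\kappa/(10\mu)\ge1$. Hence

$$\dot V\le-0.1\|v\|^2-0.009\|w_\lambda\|^2-\|\dot w\|^2+O(\epsilon_h)(K+\|\dot w\|^2).$$

Finally, $\|w\|\le\|w_\lambda\|+\|v^0\|/2$ implies $\|w\|\le2\|w_\lambda\|+\|v\|$. Thus $\dot V\le-c_0K$ for small $\epsilon_h$, and Lemma 4 remains valid.

The proof of Theorem 6 now applies without change, with (6) used for $F=f^0+g^0\circ T$.
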